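# A SHORT PROOF THAT UNIVERSAL DONSKER CLASSES OF SETS ARE VAPNIK-CHERVONENKIS CLASSES

Claude

*Autonomous unpublished manuscript*

**Abstract.** The theorem treated here is due to Durst and Dudley [6]. For a law $P$ on a set $X$, let $G_P$ be the centered Gaussian process, indexed by measurable sets, with covariance $P(A\cap B)-P(A)P(B)$. If a collection $\mathcal C$ of subsets of $X$ shatters arbitrarily large finite sets, then for some purely atomic $P$ the process $G_P$ is almost surely unbounded on a countable subcollection of $\mathcal C$. We give a short, self-contained proof. A shattered set of $2^N$ points makes $N$ members of $\mathcal C$ into independent events. The corresponding values of $G_P$ then contain $N$ independent normal summands, and it is enough to take $N$ large.

## 1. Introduction

A collection $\mathcal C$ of subsets of a set $X$ *shatters* $F\subset X$ if each subset of $F$ equals $C\cap F$ for some $C\in\mathcal C$. It is a *Vapnik-Chervonenkis class* if the finite sets it shatters have bounded size. For a law $P$ on a $\sigma$-algebra $\mathcal A$ of subsets of $X$, let $G_P$ be any Gaussian process indexed by $\mathcal A$, with mean $0$ and

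$$EG_P(A)G_P(B)=P(A\cap B)-P(A)P(B).$$

The right side is the covariance of $1_A$ and $1_B$ under $P$. A law carried by a countable set is regarded as defined on all subsets of $X$.

Write $\Phi$ for the standard normal distribution function. The only estimate we need is the following.

**1.1.** *Let $V$ be a centered Gaussian vector in $\mathbb R^N$, and let $\sigma>0$. If $\operatorname{var}\left(\sum_i t_iV_i\right)\ge\sigma^2\sum_i t_i^2$ for all $t\in\mathbb R^N$, then*

$$\Pr\{\max_i|V_i|\le K\}\le\Phi(K/\sigma)^N\qquad\text{for all }K>0.$$

**Proof.** The covariance matrix of $V$, minus $\sigma^2I$, is nonnegative definite, so it is the covariance matrix of a centered Gaussian vector $Y$. Thus $V$ has the law of $Y+\sigma Z$, where $Z_1,\dots,Z_N$ are independent standard normal variables, independent of $Y$. For every real $y$,

$$\Pr\{|y+\sigma Z_i|\le K\}\le\Phi(K/\sigma),$$

since the event implies $\sigma Z_i\le K$ if $y\ge0$, and $-\sigma Z_i\le K$ if $y<0$. Now condition on $Y$ and multiply these $N$ bounds. ∎

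Section 2 deduces Theorem 2.1 of [6] from this, and then compares the argument with earlier ones.

## 2. Unboundedness of $G_P$ when the Vapnik-Chervonenkis property fails

**2.1. Theorem** (Durst and Dudley). *Let $X$ be any set, and let $\mathcal C$ be a collection of subsets of $X$ that is not a Vapnik-Chervonenkis class. Then there exist a purely atomic law $P$ on $X$ and a countable $\mathcal D\subset\mathcal C$ such that*

$$\sup_{C\in\mathcal D}|G_P(C)|=\infty\quad\text{a.s.}$$

**Proof.** For $n=1,2,\dots$, let $\sigma_n:=2^{-1-n/2}$. As $\Phi(n/\sigma_n)<1$, we can choose a positive integer $N=N(n)$ with

$$\Phi(n/\sigma_n)^{N}\le 1/n.$$

Take a shattered set of $2^N$ points, and label these points by the vectors in $\{0,1\}^N$. For $i=1,\dots,N$, choose $C_{ni}\in\mathcal C$ containing, among these points, exactly those whose $i$th coordinate is $1$. Under the uniform law $Q_n$ on the $2^N$ points, $C_{n1},\dots,C_{nN}$ are independent events of probability $1/2$. Put

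$$P:=\sum_{n\ge1}2^{-n}Q_n,\qquad \mathcal D:=\{C_{ni}:\ n\ge1,\ 1\le i\le N(n)\}.$$

Then $P$ is a law carried by a countable set, and $\mathcal D$ is countable.

Fix $n$ and real numbers $t_1,\dots,t_N$. Let $f:=\sum_i t_i1_{C_{ni}}$ and $m:=\int f\,dP$. Since $P\ge2^{-n}Q_n$,

$$\operatorname{var}\Big(\sum_i t_iG_P(C_{ni})\Big)=\int(f-m)^2\,dP\ \ge\ 2^{-n}\int(f-m)^2\,dQ_n\ \ge\ 2^{-n}\operatorname{var}_{Q_n}(f)=\sigma_n^2\sum_i t_i^2 .$$

So 1.1, applied to $V_i=G_P(C_{ni})$, gives

$$\Pr\Big\{\sup_{C\in\mathcal D}|G_P(C)|\le n\Big\}\le\Phi(n/\sigma_n)^{N(n)}\le 1/n .$$

The events on the left increase with $n$, so they all have probability $0$. Hence the supremum is almost surely infinite. ∎

Since $\mathcal D$ is countable, the conclusion holds for every version of $G_P$, and $P$ may be restricted to any $\sigma$-algebra $\mathcal A\supset\mathcal C$. Therefore, if $G_Q$ has a version with bounded sample functions on $\mathcal C$ for every law $Q$ on $\mathcal A$, then $\mathcal C$ is a Vapnik-Chervonenkis class. This applies to universal Donsker classes, because the $Q$-Donsker property includes the existence of such a version (see [3] and [6], 1.1).

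The proof in [6] first makes the shattered sets disjoint, and passes from $G_P$ to a process $W_P$ with independent values on disjoint sets. It bounds a sum of absolute values of $W_P$ from below by a moment calculation and Chebyshev's inequality. It must then exclude cancellation by the part of each $C$ lying outside the shattered set, and does so by decomposing the probability space according to the first subset on which $W_P$ is large. None of these steps occurs above. The shattered sets may overlap, the sets $C_{ni}$ are not random, and all possible cancellation is contained in the vector $Y$ of 1.1, about which nothing needs to be known.

Another route applies Sudakov's minoration to a mixture of laws, and then a Gaussian integrability or zero-one theorem to obtain an almost sure statement (see [7], Chapter 3, for such tools). To my recollection, mixtures and minoration are combined in this way in [4], to bound the entropy of universal Donsker classes of functions. Here both theorems are avoided. For the sets $C_{ni}$ the whole covariance matrix is bounded below, and not just the variances of differences, so that a product of one-dimensional bounds suffices. For further treatments of the subject see [5] and [8].

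The ingredients used above are known separately. The passage from $2^N$ shattered points to $N$ independent sets is the duality of Assouad [2]. Van Handel ([9], Section 3.1) uses a law making an infinite sequence of sets independent to disprove the universal Glivenko-Cantelli property; the present hypothesis supplies only finite sequences. Mixing laws on larger and larger shattered sets comes from [6]. Statement 1.1 is an elementary, weakened case of Anderson's comparison inequality [1]. I have not seen these ingredients combined to prove Theorem 2.1.
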